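# Arbitrarily Small Time-Varying Kelvin-Voigt Damping Can Destroy ISS of the Wave PDE under Every Boundary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the wave equation on a bounded domain with a small Kelvin-Voigt coefficient $\sigma(t)>0$ that is uniform in space and varies in time. When there is no other in-domain damping, we construct a smooth $\sigma$, arbitrarily small in $C^{1,\alpha}$ for any given $\alpha<1$, and a distributed input tending to zero, for which the energy is unbounded whatever boundary input is applied. Hence no boundary feedback achieves Input-to-State Stability (ISS). The regularity is sharp. If the passive damper exponentially stabilizes the lossless equation, as it always does in one dimension, then it achieves exponential ISS for every $0<\sigma\le1$ with Lipschitz derivative. Viscous damping and, in one dimension, thermal damping may also be present. When $|\sigma''|\le L$, $\sigma\le 1/L\le1$, and the viscous and thermal damping rates add up to at most $L^{-1/4}$, the worst-case gain of such a damper has exact order $L^{1/4}$, and no boundary input improves this order.

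## 1. Introduction

Boundary controllers for strings, membranes and acoustic cavities are usually designed for the lossless wave equation. The justification is that the omitted effects only remove energy. Karafyllis and Krstic [12] tested this reasoning for a string with a passive boundary damper and three omitted effects:

1) viscous damping, caused by the surrounding medium,

2) thermal damping, caused by thermoelastic coupling,

3) Kelvin-Voigt damping, caused by the viscosity of the material.

For constant coefficients they proved exponential Input-to-State Stability (ISS; see [18,19]). They also raised the problem of designing robust stabilizers, including stabilizers that tolerate small input delays.

A coefficient that is too small to be modeled is seldom known to be constant. For viscous damping this does not matter, since a small time-varying coefficient gives a small bounded perturbation. We show that Kelvin-Voigt damping behaves differently. In the absence of other in-domain damping, a coefficient $\sigma(t)>0$ that is arbitrarily small in $C^{1,\alpha}$, $\alpha<1$, can make ISS impossible for *every* boundary controller. This includes nonlinear controllers and controllers that know the coefficient and the disturbance in advance.

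We also locate the threshold. A passive damper that exponentially stabilizes the lossless equation remains exponentially ISS when $0<\sigma\le 1$ and $|\sigma''|\le L$. For $L\ge1$ and sufficiently weak damping, its worst-case gain is of order $L^{1/4}$, which is optimal among all boundary inputs. Without viscous and thermal damping, even actuators that cover the whole domain cannot improve this order if they act with a positive delay. Except for the thermal coupling, which we consider only for the string, the results hold in every space dimension.

The mechanism is a trap. A localized standing wave normally splits into two travelling waves, which carry its energy to the boundary. Short damping pulses, applied when the velocity of the standing wave is nearly zero, dissipate almost nothing but interrupt the splitting. Transport is replaced by slow diffusion, and the energy stays away from the controller.

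Robustness of particular feedback laws to a small constant diffusion is studied in [2,5,13], and [2] contains a loop that diffusion destabilizes. Decay that is uniform in a vanishing constant viscosity is proved in [7] for bounded damping operators. For Kelvin-Voigt coefficients that depend only on space, a discontinuity can prevent exponential decay [16], while geometric control together with $|\nabla\sigma|\le C\sqrt\sigma$ guarantees it [3]. It is also known that time-dependent damping may fail to stabilize [10], or may be unusually effective when pulsed [8]. In those two works the time-dependent term is the intended stabilizer. Here it disables a separate, permanently active controller. To our knowledge, neither this obstruction nor its threshold has been established before.

Several ideas below have precedents. The trap is analogous to the quantum Zeno effect [17], and the creation of counter-propagating waves by a damping pulse was demonstrated in [11]. Gluing resonant coefficients of increasing frequency follows [6,4]. Treating low and high frequencies separately follows [7], and comparing damped with undamped solutions follows [9].

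Section 2 describes the models, and Section 3 states and discusses the theorems. Section 4 contains the proofs. Section 5 lists some remaining questions.

**Notation.**

* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the inner product and norm of $L^2(\Omega)$, and $\partial_1=\partial/\partial x_1$. The length of an interval $J$ is $|J|$, and $\mathbb R_+=[0,+\infty)$.
* $u[t]$ is the profile $u(t,\cdot)$. The mechanical state is $X=(u,u_t)$, with $\|X[t]\|^2=\|\nabla u[t]\|_2^2+\|u_t[t]\|_2^2$.
* $\Sigma(\varepsilon,L)$ is the set of $\sigma\in C^1(\mathbb R)$ such that $0<\sigma\le\varepsilon$ and $\sigma'$ is Lipschitz with constant $L$. No positive lower bound on $\sigma$ is imposed.

## 2. Two Models with Time-Varying Damping

We continue the lettering of Models (A)-(D) in [12]. Time is scaled so that the wave speed is one, and temperature is scaled so that the two thermoelastic coupling constants coincide.

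**Model (E)** is the string $\Omega=(0,1)$ with all three damping mechanisms:

$$u_{tt}=u_{xx}+\sigma(t)u_{xxt}-\mu u_t-b\theta_x+f, \tag{2.1}$$

$$\theta_t=k\theta_{xx}-bu_{xt},\qquad \theta(t,0)=\theta(t,1)=0, \tag{2.2}$$

$$u(t,0)=0,\qquad u_x(t,1)+\sigma(t)u_{xt}(t,1)=U(t). \tag{2.3}$$

Here $u$ is the displacement, $\theta$ the temperature deviation, $f$ a distributed disturbance and $U$ the applied force. Throughout the paper, $k>0$, $\mu,b\in[0,1]$, and $\sigma$ is continuous and positive. We put $\Gamma_0=\{0\}$ and $\Gamma_1=\{1\}$.

**Model (F)** is posed on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^n$. Its boundary is divided into parts $\Gamma_0,\Gamma_1$ of positive surface measure, and $\nu$ is the outer normal:

$$u_{tt}=\Delta u+\sigma(t)\Delta u_t-\mu u_t+f, \tag{2.4}$$

$$u=0\ \text{ on }\Gamma_0,\qquad \partial_\nu(u+\sigma(t)u_t)=U\ \text{ on }\Gamma_1. \tag{2.5}$$

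We treat the two models together, setting $b=0$ and $\theta=0$ in Model (F).

A **trajectory** is any pair

$$u\in C^0(\mathbb R_+;H^1)\cap C^1(\mathbb R_+;L^2),\qquad \theta\in C^0(\mathbb R_+;L^2)\cap L^2_{loc}(\mathbb R_+;H^1_0)$$

that satisfies (2.1)-(2.2), respectively (2.4), in the sense of distributions. No boundary condition is imposed on $u$. A statement about all trajectories therefore covers every boundary controller.

The **passive damper** is the force law

$$U=-au_t+d\quad\text{on }\Gamma_1, \tag{2.6}$$

where $a>0$ and $d$ is a boundary disturbance. Let $V=\{\psi\in H^1(\Omega):\psi=0\text{ on }\Gamma_0\}$, with norm $\|\nabla\psi\|_2$. Let $B\psi=\sqrt a\,\psi|_{\Gamma_1}$, and write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\Gamma_1)$. With $v=u_t$, the closed-loop mechanical equation reads

$$\langle v_t,\psi\rangle+\langle\nabla(u+\sigma v),\nabla\psi\rangle+(Bv,B\psi)=\langle f-\mu v-b\theta_x,\psi\rangle+(d,\psi),\qquad\psi\in V. \tag{2.7}$$

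Take initial data $(u,v,\theta)\in V\times L^2\times L^2$ and locally square-integrable inputs. Lions' theorem for non-autonomous variational problems [15, Chapter 3] gives a unique trajectory with $u\in C^0(\mathbb R_+;V)$, $v\in L^2_{loc}(\mathbb R_+;V)$ and $v_t\in L^2_{loc}(\mathbb R_+;V')$ that satisfies (2.7). We call it the **closed-loop solution**. The quantity $E=\|X\|^2+\|\theta\|_2^2$ satisfies

$$\tfrac12\dot E=-\sigma\|\nabla v\|_2^2-|Bv|^2-\mu\|v\|_2^2-k\|\theta_x\|_2^2+\langle f,v\rangle+(d,v). \tag{2.8}$$

For the positive results we need the damper to work on the ideal model.

**(H)** *The contraction semigroup $S(t)$ on $V\times L^2(\Omega)$ defined by (2.7) with $\sigma=\mu=b=0$ and zero inputs is exponentially stable.*

Assumption (H) holds for the string for every $a>0$. Sufficient geometric conditions in higher dimensions are given in [1,14].

By (2.8), the Kelvin-Voigt term never supplies energy. This leaves two questions:

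1) Is there a boundary controller that achieves ISS for all sufficiently small $\sigma(t)>0$?

2) If smallness is not enough, what must be assumed about $\sigma$, and what is the best achievable gain?

## 3. Main Results

All results apply to both models. The first question has a negative answer.

**Theorem 1 (Loss of ISS under Every Boundary Input):** *Let $\mu=b=0$ and $\varepsilon>0$. Let $\eta:(0,+\infty)\to(0,+\infty)$ be non-decreasing, with $\eta(r)/r\to+\infty$ as $r\to0^+$. There exist smooth functions $\sigma$ and $f$ with*

$$0<\sigma\le\varepsilon,\qquad|\sigma'|\le\varepsilon,\qquad|\sigma'(t)-\sigma'(s)|\le\varepsilon\,\eta(|t-s|)\quad(t\neq s), \tag{3.1}$$

$$\sup_{t\ge0}\|f[t]\|_2\le\varepsilon,\qquad\lim_{t\to+\infty}\|f[t]\|_2=0,\qquad\int_0^{+\infty}\|f[t]\|_2^2\,dt<+\infty, \tag{3.2}$$

*such that every trajectory satisfies $\limsup_{t\to+\infty}\|X[t]\|=+\infty$.*

The next result is quantitative and allows all three damping mechanisms.

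**Theorem 2 (Lower Bound for the Gain):** *There is $c>0$, depending only on $\Omega$, with the following property. For every $\varepsilon>0$ and $L\ge1$ there exist smooth time-periodic functions $\sigma\in\Sigma(\varepsilon,L)$ and $f$, with $\sup_t\|f[t]\|_2\le1$, such that every trajectory satisfies*

$$\limsup_{t\to+\infty}\|X[t]\|\ge\frac{c}{L^{-1/4}+\mu+b^2/k}. \tag{3.3}$$

We next allow actuation everywhere in $\Omega$. A **strategy** assigns to each smooth pair $(\sigma,f)$ an interior control $h\in L^1_{loc}(\mathbb R_+;L^2)$ and a trajectory with zero initial data and total force $f+h$. It has **delay $\tau>0$** if any two pairs that coincide up to a time $t\ge0$ receive the same $h$ on $[0,t+\tau]$. This covers any causal boundary feedback combined with any interior feedback that acts after the delay $\tau$. The full state and the value of $\tau$ may be known exactly.

**Theorem 3 (Interior Actuation with Delay):** *Let $\mu=b=0$ and $\tau>0$. There is $c>0$, depending only on $\Omega$ and $\tau$, with the following property. For every $\varepsilon>0$, every $L\ge1$ and every strategy with delay $\tau$, there exist smooth $\sigma\in\Sigma(\varepsilon,L)$ and $f$, with $\sup_t\|f[t]\|_2\le1$, for which*

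$$\sup_{t\ge0}\|X[t]\|\ge cL^{1/4}. \tag{3.4}$$

Theorem 1 allows every modulus of continuity for $\sigma'$ that is weaker than the Lipschitz one. With the Lipschitz modulus, ISS is recovered.

**Theorem 4 (ISS under the Passive Damper):** *Assume (H). There exist $c,C>0$, depending only on $\Omega,\Gamma_0,a,k$, with the following property. Let $\varepsilon\in(0,1]$, $L\ge1$, $\sigma\in\Sigma(\varepsilon,L)$, and set*

$$G=L^{1/4}\left(1+\sqrt{\varepsilon L}\right).$$

*Then every closed-loop solution with measurable, locally bounded inputs satisfies, for all $t\ge0$,*

$$\left(\|X[t]\|^2+\|\theta[t]\|_2^2\right)^{1/2}\le2e^{-ct/G}\left(\|X[0]\|^2+\|\theta[0]\|_2^2\right)^{1/2}+CG\sup_{0\le s\le t}\left(\|f[s]\|_2+|d(s)|\right). \tag{3.5}$$

To compare Theorems 2 and 4, define

$$\gamma_{\rm opt}(\varepsilon,L)=\sup_{\sigma\in\Sigma(\varepsilon,L)}\ \sup_{\sup_t\|f[t]\|_2\le1}\ \inf_{\text{trajectories}}\ \limsup_{t\to+\infty}\|X[t]\|.$$

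Define $\gamma_{\rm damper}(\varepsilon,L)$ in the same way, using the closed-loop solution with zero initial data and $d=0$ in place of the infimum. The two theorems immediately give the following.

**Corollary (Optimality of the Passive Damper):** *Assume (H). If $L\ge1$, $0<\varepsilon\le1/L$ and $\mu+b^2/k\le L^{-1/4}$, then*

$$cL^{1/4}\le\gamma_{\rm opt}(\varepsilon,L)\le\gamma_{\rm damper}(\varepsilon,L)\le CL^{1/4}, \tag{3.6}$$

*where $c,C>0$ depend only on $\Omega,\Gamma_0,a,k$.*

**Remarks: (i)** With $\eta(r)=r^\alpha$, Theorems 1 and 4 show that $C^{1,1}$ in time is the exact Hölder threshold when $\mu=b=0$ and (H) holds. Below it, no smallness condition guarantees ISS. At the threshold, $\sigma''$ need not be small.

**(ii)** In Theorems 1 and 2, the pair $(\sigma,f)$ is chosen before the controller. The proofs use the mechanical equation only on one arbitrarily chosen ball. Any forces outside that ball may therefore be added, with constants that then depend on the ball.

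**(iii)** The boundary law of Model (D) in [12] is $u_x(t,1)=-au_t(t,1)$, which prescribes the strain. Theorems 1-3 apply to it, since they involve no boundary condition on $u$. Theorem 4 concerns the force law (2.6).

**(iv)** The coefficient in Theorem 1 necessarily has $\inf\sigma=0$, and the restriction $\mu=0$ is also needed. Indeed, for $b=0$ and bounded $\sigma$, if $\mu>0$ or $\inf\sigma>0$, then $E$ plus a small multiple of $\langle u,u_t\rangle$ is an ISS Lyapunov functional. Estimate (3.3) shows what is lost in that case: no boundary controller keeps the gain bounded as the neglected dampings vanish and $L$ grows.

**(v)** The lower bound in (3.6) does not depend on $\varepsilon$. Reducing the size of the neglected coefficient does not remove its effect.

## 4. Proofs of Main Results

Theorems 1-3 rest on an approximate solution of the adjoint equation that never leaves a fixed ball. We construct it first.

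Fix a real $A\in C_c^\infty(\Omega)$, supported in a ball, with $\|A\|_2=1$. Fix an even function $\beta\in C_c^\infty(-1,1)$ with $\beta\ge0$, $\beta\not\equiv0$ and $|\beta''|\le1/2$. For $\Lambda\ge1$, define the pulse train

$$\zeta(s)=\Lambda^{-1}+\Lambda^2\sum_{j\in\mathbb Z}\beta\big(\Lambda(s-j\pi)\big).$$

It is positive, even and $\pi$-periodic, and $|\zeta''|\le\Lambda^4/2$. Each pulse has mass $\Lambda\int\beta$ and lies within $1/\Lambda$ of a zero of $\sin s$. Hence there are absolute constants $c_1,c_2>0$ such that

$$p:=\frac2\pi\int_{-\pi/2}^{\pi/2}\zeta(s)\cos^2s\,ds\ge c_1\Lambda,\qquad q:=\frac2\pi\int_{-\pi/2}^{\pi/2}\zeta(s)\sin^2s\,ds\le\frac{c_2}{\Lambda}. \tag{4.1}$$

The functions $(\zeta-p)\cos s$ and $(\zeta-q)\sin s$ contain only odd harmonics of order at least three. Thus there exist smooth real functions $P,Q$ that change sign under $s\mapsto s+\pi$ and satisfy

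$$P''+P=(\zeta-p)\cos s,\qquad Q''+Q=(\zeta-q)\sin s. \tag{4.2}$$

Let $\varphi\in C^\infty(\mathbb R)$ have compactly supported derivative. It will be zero except in the proof of Theorem 3. For $N\ge1$, define

$$\sigma(t)=N^{-2}\zeta(Nt+\varphi(t)),\qquad F(t,x)=-A(x)\cos(Nx_1)\sin(Nt+\varphi(t)), \tag{4.3}$$

and

$$\begin{aligned}
Y(t,x)&=-\frac2p\big(i\,\partial_1A(x)+\varphi'(t)A(x)\big),\\
w(s,t,x)&=A\cos s+Y\sin s+N^{-1}\big(YP(s)-AQ(s)\big),\\
W(t,x)&=N^{-1}\operatorname{Re}\left(e^{iNx_1}\,w(Nt+\varphi(t),t,x)\right).
\end{aligned} \tag{4.4}$$

**Lemma 1:** *For every $R\ge0$ there is $C_0>0$, depending only on $A$ and $R$, with the following property. Let $\Lambda\ge1$, $\varepsilon>0$ and $|\varphi'|,|\varphi''|\le R$. For all sufficiently large $N$ we have $\sigma\in\Sigma(\varepsilon,\Lambda^4)$, $|\sigma'|\le\varepsilon$, $\|F[t]\|_2\le1$, and*

$$\|W_t[t]\|_2^2+\|\nabla W[t]\|_2^2\le C_0^2,\qquad\|(W_{tt}-\Delta W+\sigma\Delta W_t)[t]\|_2\le\frac{C_0}{\Lambda}\quad\text{for all }t, \tag{4.5}$$

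$$\int_I\langle F,W_t\rangle\,dt\ge\frac{|I|}8\quad\text{for every bounded interval }I\text{ with }|I|\ge1. \tag{4.6}$$

**Proof:** All terms $O(1/N)$ below are uniform in $(t,x)$, with constants that may depend on $\Lambda$ and $\varphi$. We write $s=Nt+\varphi(t)$.

We have $|\sigma|+|\sigma'|=O(1/N)$ and $|\sigma''|\le\Lambda^4/2+O(1/N)$. This gives the assertions about $\sigma$. The bound on $F$ is clear.

By (4.1), the functions $Y$, $Y_t$ and $\partial_1Y$ are bounded by $C/\Lambda$, where $C$ depends only on $A$ and $R$. Moreover,

$$W_t=\operatorname{Re}\left(e^{iNx_1}(-A\sin s+Y\cos s)\right)+O(1/N),\qquad|\nabla W|\le|A|+|Y|+O(1/N). \tag{4.7}$$

This proves the first estimate in (4.5).

Differentiating (4.4) gives

$$W_{tt}-\Delta W+\sigma\Delta W_t=\operatorname{Re}\left(e^{iNx_1}\left[N(w_{ss}+w)-\zeta w_s+2\varphi'w_{ss}+2w_{st}-2i\partial_1w\right]\right)+O(1/N).$$

By (4.2),

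$$N(w_{ss}+w)-\zeta w_s=-pY\cos s+qA\sin s+O(1/N).$$

Up to $O(1/N)$, the square bracket therefore equals

$$\big(-pY-2\varphi'A-2i\partial_1A+2Y_t\big)\cos s+\big(qA-2\varphi'Y-2i\partial_1Y\big)\sin s.$$

The first three terms cancel by the definition of $Y$. Each remaining term is bounded by $C/\Lambda$. This proves the second estimate in (4.5).

Finally, (4.7) yields

$$\langle F,W_t\rangle=\alpha_N\sin^2s+\tilde\alpha_N(t)\sin2s+O(1/N),$$

where $\alpha_N=\int_\Omega A^2\cos^2(Nx_1)\,dx\to1/2$, and $\tilde\alpha_N,\tilde\alpha_N'$ are bounded independently of $N$. After integration by parts in $t$, the terms containing $\cos2s$ or $\sin2s$ contribute $O(|I|/N)$ when $|I|\ge1$. The mean of $\langle F,W_t\rangle$ over $I$ thus tends to $1/4$, uniformly in $I$. This gives (4.6). ◁

Consider now any trajectory whose Kelvin-Voigt coefficient agrees with (4.3) on $I=[t_0,t_1]$. Since $W$ is smooth and compactly supported in $x$, the equation gives on $I$

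$$\frac d{dt}\big(\langle u_t,W_t\rangle+\langle\nabla u,\nabla W\rangle\big)=\langle u_t,W_{tt}-\Delta W+\sigma\Delta W_t\rangle+\langle f-\mu u_t-b\theta_x,W_t\rangle.$$

No boundary term appears. Integrating and using (4.5), we obtain

$$\int_I\langle f-\mu u_t-b\theta_x,W_t\rangle\,dt\le C_0\left(\|X[t_0]\|+\|X[t_1]\|+\frac1\Lambda\int_I\|X[t]\|\,dt\right). \tag{4.8}$$

**Proof of Theorem 1:** We may assume $\varepsilon\le1$. For $j\ge1$ let $\Lambda_j=16^j$ and $I_j=[t_j,t_j+\Lambda_j]$, where $t_1=0$ and $t_{j+1}=t_j+\Lambda_j+1$.

Choose a smooth non-negative partition of unity $(\chi_j)$ on $\mathbb R$ whose first and second derivatives are bounded uniformly in $j$. We require $\chi_j=1$ on $I_j$, $\chi_1=1$ on $(-\infty,0]$, and $\chi_j+\chi_{j+1}=1$ between $I_j$ and $I_{j+1}$. Let $\sigma_j,F_j,W_j$ be given by Lemma 1 with $\Lambda=\Lambda_j$, $\varphi=0$ and a frequency $N_j$ to be chosen. Set

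$$\sigma=\sum_{j\ge1}\chi_j\sigma_j,\qquad f=\varepsilon\sum_{j\ge1}8^{-j}\chi_jF_j.$$

These functions are smooth, and $\sigma>0$. Property (3.2) holds because $\sum_j64^{-j}(\Lambda_j+2)<+\infty$.

The function $y_j=(\chi_j\sigma_j)'$ has Lipschitz constant at most $C\Lambda_j^4$, independently of large $N_j$. It also tends to zero uniformly as $N_j\to+\infty$. Choose $r_j>0$ so that $C\Lambda_j^4r\le2^{-j}\varepsilon\eta(r)$ for $0<r\le r_j$. Then choose $N_j$ so large that

$$\sigma_j\le\varepsilon,\qquad2\sup|y_j|\le2^{-j}\varepsilon\min(1,\eta(r_j)).$$

Considering $|t-s|\le r_j$ and $|t-s|>r_j$ separately, we get $|y_j(t)-y_j(s)|\le2^{-j}\varepsilon\eta(|t-s|)$. Summation over $j$ proves (3.1).

For any trajectory, (4.6) and (4.8) on $I_j$ give

$$\frac{\varepsilon\,8^{-j}\Lambda_j}{8}\le3C_0\max_{t\in I_j}\|X[t]\|.$$

The left-hand side equals $\varepsilon2^j/8$, and $C_0$ does not depend on $j$. Hence $\limsup_{t\to+\infty}\|X[t]\|=+\infty$. ◁

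**Proof of Theorem 2:** Apply Lemma 1 with $\Lambda=L^{1/4}$ and $\varphi=0$, and take $f=F$. Consider a trajectory and let $M=\limsup_{t\to+\infty}\|X[t]\|$. We may assume $M<+\infty$.

In Model (E), testing (2.2) with $\theta$ and using Young's inequality gives

$$k\int_0^t\|\theta_x[s]\|_2^2\,ds\le\|\theta[0]\|_2^2+\frac{b^2}k\int_0^t\|u_t[s]\|_2^2\,ds.$$

Consequently $\limsup_{t\to+\infty}t^{-1}\int_0^t\|\theta_x[s]\|_2\,ds\le bM/k$. Use (4.8) on $[0,t]$, divide by $t$, and let $t\to+\infty$. By (4.5) and (4.6),

$$\frac18\le C_0M\left(\frac1\Lambda+\mu+\frac{b^2}k\right),$$

which is (3.3). ◁

**Proof of Theorem 3:** We let the pulses reverse the sign of the trapped wave before the interior controller can react.

Put $\Lambda=L^{1/4}$, $\delta=\tau/2$ and $I=[\delta,\delta+\Lambda]$. Fix an integer $K\ge\Lambda/\delta$ and a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,+\infty)$. For $\iota=(\iota_0,\dots,\iota_K)\in\{0,1\}^{K+1}$, set

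$$\varphi^\iota(t)=\pi\sum_{j=0}^K\iota_j\,\chi(t/\delta-j).$$

The first two derivatives of $\varphi^\iota$ are bounded by a constant $R$ that depends only on $\tau$. Choose one $N$ for which Lemma 1 holds for all $\iota$. Denote the resulting functions by $\sigma^\iota,F^\iota,W^\iota$. Let $h^\iota$ and $X^\iota$ be the control and the state that the strategy assigns to $(\sigma^\iota,F^\iota)$.

Suppose that $\iota$ and $\iota'$ differ only in position $j$. The two pairs $(\sigma,F)$ coincide up to time $j\delta$, so $h^\iota=h^{\iota'}$ up to time $(j+2)\delta$. For $t\ge(j+1)\delta$ the phases differ by $\pi$, so $W^\iota=-W^{\iota'}$. Pairing the sequences in this way shows that

$$\sum_\iota\langle h^\iota,W_t^\iota\rangle=0\quad\text{a.e. on }[(j+1)\delta,(j+2)\delta].$$

These intervals cover $I$. Apply (4.8) with total force $F^\iota+h^\iota$ and average over $\iota$. The control terms cancel, and (4.6) gives

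$$\frac\Lambda8\le3C_0\max_\iota\max_{t\in I}\|X^\iota[t]\|.$$

This proves (3.4). ◁

The proof of Theorem 4 uses an observability estimate. The damper observes the low frequencies. The Kelvin-Voigt term observes the remaining ones, at a single instant that is suitable for all time scales simultaneously.

**Lemma 2:** *Assume (H), and fix $T\ge2$ with $\|S(T-1)\|\le1/2$. Let $\varepsilon,L,\sigma,G$ be as in Theorem 4, and let $g\in L^2(0,T;L^2(\Omega))$. Suppose that $X=(u,v)$, $v=u_t$, has the regularity of a closed-loop solution and satisfies*

$$\langle v_t,\psi\rangle+\langle\nabla(u+\sigma v),\nabla\psi\rangle+(Bv,B\psi)=\langle g,\psi\rangle,\qquad\psi\in V. \tag{4.9}$$

*Then, with $C$ depending only on $\Omega,\Gamma_0,a,T$,*

$$\max_{0\le t\le T}\|X[t]\|^2\le CG\int_0^T\rho\,dt,\qquad\rho:=\sigma\|\nabla v\|_2^2+|Bv|^2+\|g\|_2^2. \tag{4.10}$$

**Proof:** The letter $C$ denotes constants with the stated dependence. Put

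$$\Lambda=L^{1/4},\quad M=\max_{[0,T]}\|X\|,\quad D=\int_0^T\rho\,dt,\quad m=\int_0^T\sigma\,dt,\quad H=\max_{[0,T]}\sigma.$$

If $D=0$, then $v=0$, and (4.9) gives $u=0$. So assume $D>0$. The energy identity for (4.9) gives $M^2\le\|X[t]\|^2+2D+2M\sqrt{TD}$ for every $t$. Therefore

$$M\le\|X[t]\|+C\sqrt D\quad\text{for all }t\in[0,T]. \tag{4.11}$$

It suffices to estimate the state at one instant.

*Step 1: Preliminary inequalities.* For all $t,r\in\mathbb R$ we have $0<\sigma(t+r)\le\sigma(t)+r\sigma'(t)+Lr^2/2$. This yields Glaeser's inequality $(\sigma')^2\le2L\sigma$, so $\sqrt\sigma$ is Lipschitz with constant $\sqrt L$.

Let $J$ be a compact interval and $H_J=\max_J\sigma$. Then $\sigma\ge H_J/4$ within distance $\frac12\sqrt{H_J/L}$ of a point where this maximum is attained. Hence

$$\int_J\sigma\,dt\ge\frac{H_J}4\min\left(|J|,\tfrac12\sqrt{H_J/L}\right). \tag{4.12}$$

Taking $J=[0,T]$ and using $H\le\varepsilon\le1\le L$, we find

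$$H^2/m\le8\sqrt{\varepsilon L}. \tag{4.13}$$

Let $e_i\in V$ be an $L^2$-orthonormal basis of eigenfunctions:

$$\langle\nabla e_i,\nabla\psi\rangle=\xi_i^2\langle e_i,\psi\rangle\quad(\psi\in V),\qquad\xi_i>0.$$

Let $\Pi_I$ be the projection onto the modes with $\xi_i\in I$. It is orthogonal in both $L^2$ and $V$, and acts on $X$ componentwise. The trace and Poincaré inequalities give $|B\psi|^2\le C\|\psi\|_2\|\nabla\psi\|_2$. Thus

$$|B\Pi_{(0,N]}\psi|\le C\sqrt N\,\|\psi\|_2,\qquad|B\Pi_{(N,\infty)}\psi|\le CN^{-1/2}\|\nabla\psi\|_2. \tag{4.14}$$

In particular, if $I\subset(0,N]$, then (4.9) shows that $\Pi_IX$ solves the undamped modal equations with a force of $L^2$ norm at most

$$N\sigma\|\nabla v\|_2+C\sqrt N\,|Bv|+\|g\|_2. \tag{4.15}$$

Set $N_j=2^j/T$ for $j\ge0$. Let $j_0$ be the least index with $N_{j_0}\ge\max(1,\sqrt{\Lambda/m})$. Let $j_1\ge j_0$ be the least index with $N_{j_1}\ge4\sqrt{TL/m}$. Since $m\le T$,

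$$\Lambda\le mN_{j_0}^2\le C\Lambda,\qquad j_1-j_0\le C(1+\ln L)\le C\Lambda. \tag{4.16}$$

*Step 2: Low frequencies.* Let $N=N_{j_0}$ and $\ell=1/(2N)\le1/2$. For $0\le s\le T-\ell$, define

$$Z(s)=(Z_1(s),Z_2(s))=\frac1\ell\int_s^{s+\ell}(u+\sigma v,\ v)[t]\,dt.$$

Let $\mathcal A$ be the generator of $S$. Averaging (4.9) shows that $Z$ is a strong solution of $Z'=\mathcal AZ+r$, where

$$r(s)=\frac1\ell\left((\sigma v)[s+\ell]-(\sigma v)[s],\ \int_s^{s+\ell}g[t]\,dt\right).$$

Since $\int_0^T\sigma\|\nabla v\|_2\,dt\le\sqrt{mD}$, estimate (4.16) gives

$$r_1:=\int_0^{T-\ell}\|r\|\,ds\le\frac{2\sqrt{mD}}\ell+\sqrt{TD}\le C\sqrt{\Lambda D}.$$

Also $\int_0^{T-\ell}|BZ_2|^2ds\le D$. Write $z=\max\|Z\|$. Duhamel's formula gives $\|Z(T-\ell)\|\le z/2+r_1$. The identity $\langle\mathcal AZ,Z\rangle=-|BZ_2|^2$ in $V\times L^2$ then yields

$$z^2\le(z/2+r_1)^2+2D+2zr_1.$$

Hence $z\le C\sqrt{\Lambda D}$.

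The term $\sigma v$ contributes at most $\sqrt{mD}/\ell\le C\sqrt{\Lambda D}$ to the norm of $Z$. So the mean of $X$ over any subinterval of $[0,T]$ of length $\ell$ has norm at most $C\sqrt{\Lambda D}$. By (4.15), the variation of $\Pi_{(0,N]}X$ on such a subinterval is at most $\ell NM+N\sqrt{mD}+C\sqrt D$. Therefore

$$\|\Pi_{(0,N_{j_0}]}X[t]\|\le\frac M2+C\sqrt{\Lambda D}\quad\text{for all }t\in[0,T]. \tag{4.17}$$

*Step 3: Choice of the instant.* Call a dyadic subinterval $J$ of $[0,T]$ bad if

$$\frac1D\int_J\rho\,dt+\frac{|J|}T>\frac4m\int_J\sigma\,dt.$$

The maximal bad intervals have disjoint interiors, so the left-hand sides sum to at most $2$ over them. Their union therefore carries at most half of the mass $m$. Its complement has positive Lebesgue measure.

Choose $t_*$ in this complement so that $t_*$ is not a dyadic point, $v[t_*]\in V$, and $t_*$ is a Lebesgue point of $\rho$. Let $J_j$ be the dyadic interval of length $1/N_j$ containing $t_*$. Put

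$$m_j=\int_{J_j}\sigma\,dt,\qquad D_j=\int_{J_j}\rho\,dt,\qquad H_j=\max_{J_j}\sigma.$$

No $J_j$ is bad, so

$$D_j\le\frac{4Dm_j}m,\qquad m_j\ge\frac m{4TN_j}. \tag{4.18}$$

Multiplying by $N_j$ and letting $j\to+\infty$, we also get

$$\|\nabla v[t_*]\|_2^2\le\frac{4D}m,\qquad\sigma(t_*)\ge\frac m{4T}. \tag{4.19}$$

*Step 4: Intermediate frequencies.* Let $j_0\le j<j_1$, $N=N_j$ and $\Pi=\Pi_{(N,2N]}$. Let $X^0=(u^0,v^0)$ solve the unforced undamped modal equations and agree with $\Pi X$ at the left end of $J_j$. By (4.15) and Duhamel's formula,

$$\max_{J_j}\|\Pi X-X^0\|\le C\left(1+N\sqrt{m_j}\right)\sqrt{D_j}. \tag{4.20}$$

Since $\|\nabla v^0\|_2\le\|\nabla v\|_2+2N\|\Pi X-X^0\|$, it follows that

$$\int_{J_j}\sigma\|\nabla v^0\|_2^2\,dt\le C(1+N^2m_j)^2D_j. \tag{4.21}$$

Write $v^0=\sum_i a_i\sin(\xi_it+\vartheta_i)e_i$, so that $\|X^0\|^2=\sum_ia_i^2$. Put $\kappa=Nm_j/(2\pi H_j)$. Since $Nm_j\le H_j$, we have $\kappa<1$.

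On $J_j$, each phase $\xi_it+\vartheta_i$ runs through an interval of length at most $2<\pi$. The subset of $J_j$ where $|\sin(\xi_it+\vartheta_i)|\le\kappa$ thus has measure at most $\pi\kappa/N=m_j/(2H_j)$. It carries at most half of the mass $m_j$. Consequently

$$\int_{J_j}\sigma\|\nabla v^0\|_2^2\,dt\ge\frac{N^2\kappa^2m_j}2\|X^0\|^2=\frac{N^4m_j^3}{8\pi^2H_j^2}\|X^0\|^2. \tag{4.22}$$

Combine (4.20)-(4.22), using $Nm_j\le H_j$ to absorb the error (4.20), and then apply (4.18). We obtain

$$\|\Pi X[t_*]\|^2\le C\frac{(1+N^2m_j)^2H_j^2}{N^4m_j^3}D_j\le CD\left(\frac{H_j^2}{mN^4m_j^2}+\frac{H^2}m\right). \tag{4.23}$$

By (4.12) and (4.18),

$$\frac{H_j}{m_j}\le4N+4\left(\frac L{m_j}\right)^{1/3}\le C\left(N+\left(\frac{LN}m\right)^{1/3}\right).$$

The first term in the last parenthesis of (4.23) is therefore at most

$$C\left((mN_j^2)^{-1}+L^{2/3}(mN_j^2)^{-5/3}\right).$$

By (4.16), the sum of these bounds over $j\ge j_0$ is at most $C(\Lambda^{-1}+L^{2/3}\Lambda^{-5/3})\le C\Lambda$. For the second term we use (4.13) and the bound on $j_1-j_0$. By orthogonality,

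$$\|\Pi_{(N_{j_0},N_{j_1}]}X[t_*]\|^2\le C\Lambda\left(1+\sqrt{\varepsilon L}\right)D=CGD. \tag{4.24}$$

*Step 5: High frequencies.* Let $N=N_{j_1}$, $J=J_{j_1}$, $\Pi=\Pi_{(N,\infty)}$ and $K=\sqrt{D/m}$. By (4.19) and the definition of $j_1$, we have $\sqrt L\,|J|\le\frac12\sqrt{\sigma(t_*)}$. Thus $\sigma(t_*)/4\le\sigma\le9\sigma(t_*)/4$ on $J$, and (4.18) gives

$$\int_J\|\nabla v\|_2^2\,dt\le\frac{36K^2}N,\qquad\int_J\|\nabla v\|_2\,dt\le\frac{6K}N. \tag{4.25}$$

Choose $\chi\ge0$, smooth and supported in the interior of $J$, with $\int\chi=1$, $\chi\le CN$ and $|\chi'|\le CN^2$. Let $\psi=\Pi\int\chi u\,dt$. Testing (4.9) with $\chi(t)\psi$ gives

$$\|\nabla\psi\|_2^2=\int_J\Big(\chi'\langle v,\psi\rangle-\chi\sigma\langle\nabla v,\nabla\psi\rangle-\chi\,(Bv,B\psi)+\chi\langle g,\psi\rangle\Big)dt.$$

Because $\psi$ contains only frequencies above $N$,

$$|\langle v,\psi\rangle|\le N^{-2}\|\nabla v\|_2\|\nabla\psi\|_2,\qquad\|\psi\|_2\le N^{-1}\|\nabla\psi\|_2.$$

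Moreover, $\int_J\chi\,(|Bv|+\|g\|_2)\,dt\le C\sqrt{ND}$. Together with (4.14) and (4.25), these bounds yield

$$\|\nabla\psi\|_2\le C\left(K/N+HK+\sqrt D\right).$$

By (4.25) and (4.19), we also have $\|\nabla(\Pi u[t_*]-\psi)\|_2\le6K/N$ and $\|\Pi v[t_*]\|_2\le2K/N$. Finally, $K/N\le\sqrt D$ because $mN^2\ge1$. Using (4.13), we conclude that

$$\|\Pi_{(N_{j_1},\infty)}X[t_*]\|^2\le C\left(1+H^2/m\right)D\le CGD. \tag{4.26}$$

Estimates (4.17), (4.24) and (4.26) give $\|X[t_*]\|\le M/2+C\sqrt{GD}$. Inserting this in (4.11) proves (4.10). ◁

**Proof of Theorem 4:** Constants may now also depend on $k$.

First let $f=0$ and $d=0$. Apply Lemma 2 with $g=-\mu v-b\theta_x$. Since $\mu,b\le1$, we have $\|g\|_2^2\le C(\mu\|v\|_2^2+k\|\theta_x\|_2^2)$. By (2.8) and the Poincaré inequality for $\theta$,

$$\int_0^T\left(\rho+\|\theta\|_2^2\right)dt\le C\big(E(0)-E(T)\big).$$

Since $E$ is non-increasing, Lemma 2 gives a constant $C_1\ge1$ with

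$$E(T)\le\frac1T\int_0^TE\,dt\le C_1G\big(E(0)-E(T)\big).$$

Thus $E(T)\le\big(1+1/(C_1G)\big)^{-1}E(0)$, and this factor is at least $1/2$. The class $\Sigma(\varepsilon,L)$ is invariant under time shifts. Iteration therefore gives

$$E(t)^{1/2}\le2e^{-c(t-s)/G}E(s)^{1/2},\qquad0\le s\le t. \tag{4.27}$$

With inputs, (2.8) implies $\dot E\le E+\|f\|_2^2+|d|^2/(2a)$. Starting from the zero state, over a time interval of length at most one, we obtain

$$E^{1/2}\le C\sup\big(\|f\|_2+|d|\big).$$

Fix $t$ and split the inputs into their restrictions to the intervals $(t-j-1,t-j]\cap[0,t]$, $j\ge0$. By the last bound and (4.27), the response to the $j$-th restriction has norm at most

$$Ce^{-cj/G}\sup_{0\le s\le t}\big(\|f[s]\|_2+|d(s)|\big)$$

at time $t$. Since $G\ge1$, we have $\sum_{j\ge0}e^{-cj/G}\le CG$. Adding these responses to the response to the initial state proves (3.5). ◁

## 5. Concluding Remarks

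A neglected mechanism can be small and purely dissipative and still make boundary stabilization impossible. For Kelvin-Voigt damping acting alone, this can happen for every modulus of continuity of $\sigma'$ weaker than the Lipschitz one. Under (H), a Lipschitz derivative restores ISS. In the weak-damping range of the Corollary, the passive damper has the best possible worst-case gain up to a constant factor.

Several questions remain. We do not know whether the factor $1+\sqrt{\varepsilon L}$ in Theorem 4 can be removed when $\varepsilon L$ is large. Our threshold concerns classes of coefficients, and we have not characterized the individual functions $\sigma$ that preserve ISS. The positive result does not cover coefficients that depend on both time and space. Finally, the trap requires damping that is synchronized with the vibration. It would be interesting to know whether a state-dependent viscosity can produce this synchronization by itself.
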